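\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\def\diag{\mathrm{diag}}
\def\R{\mathbb R}

\title{A short proof of $E$-optimality for bipartite systems of treatment comparisons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Suppose that independent trials are to be divided among several treatments in order to estimate $s$ pairwise differences, and that the compared pairs form a bipartite graph. Rosa proved that it is $E$-optimal to replicate the treatments in proportion to their degrees, and that the optimal value is $4s$. We give a short proof of this theorem that uses no equivalence theorem. A two-colouring of the graph by $+1$ and $-1$ is a unit vector in the norm given by every design, so no design has a value below $4s$. The inequality $(a-b)^2\le 2a^2+2b^2$ shows that the degree-proportional design attains this value. The argument also yields the eigenvector in Rosa's theorem and shows that the optimal design is unique. In addition, we shorten the proof that the uniform design is $D$-optimal for every system of contrasts of maximal rank.
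\end{abstract}

\section{Introduction}

Consider an experiment on $v$ treatments in which only selected pairs of treatments are to be compared. A treatment that enters many comparisons should presumably receive more trials than a treatment that enters few. How many more depends on the optimality criterion. The optimal proportions under Kiefer's criteria were found by \citet{GiovagnoliWynn} for comparisons with one control, and by \citet{RosaHarman} for comparisons with several controls.

\citet{Rosa16} studied arbitrary systems of pairwise comparisons by viewing the treatments as the vertices of a graph and the comparisons as its edges. Theorem~3 of that paper, which we regard as its main optimality result, states that for a bipartite graph the proportions given by the vertex degrees are $E$-optimal. Its proof has two parts. First, the largest eigenvalue of the variance matrix of the proposed design is determined by reorienting the graph, computing the entries of this matrix, expanding its quadratic form over pairs of edges and applying the Cauchy--Schwarz inequality. Second, optimality is deduced from the Equivalence Theorem for $E$-optimality \citep[Theorem 7.22]{Puk}, which a separate lemma reformulates so as to cover rank deficient systems. We know of no other proof for general bipartite graphs.

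In this paper, we prove the whole theorem by working with vectors indexed by the vertices instead of the edges. The first part of the original proof then becomes one scalar inequality summed over the edges. The second part becomes the substitution of one vector, the same for all designs. No Equivalence Theorem, generalized inverse, reorientation or distinction by rank is needed. The complete argument consists of Lemma~\ref{lVar} and the proof of Theorem~\ref{tE}.

\bigskip

The ingredients are classical. The formula in Lemma~\ref{lVar} appears as Corollary~2 of \citet{Rosa16}, where it serves to interpret the criterion but is not used to prove optimality; we derive it in one line. Our upper bound is the usual proof that the normalized Laplacian has no eigenvalue above $2$ \citep[Lemma 1.7]{Chung}. Evaluating a Laplacian at a vector of signs is the basis of the eigenvalue bound for the maximum cut by \citet{MoharPoljak}. \citet{DelormePoljak} exploit the fact that at such a vector a diagonal quadratic form depends only on its trace. In design theory, $E$-optimality was treated without equivalence theorems by \citet{DetteStudden}, using generalized Elfving sets. Direct eigenvalue estimates for block designs with one control are given by \citet{MajumdarNotz} and \citet{Rosa18}. Our contribution is the observation that the two graph-theoretic estimates together settle the design problem.

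We also give a short proof of Theorem~2 of \citet{Rosa16}, on $D$-optimality. The other theorems of that paper are the spectral representation (Theorem~1), which follows at once by comparing $X^TX$ with $XX^T$, and the results on symmetric systems (Theorems 4--6), which follow by averaging. We do not rely on these theorems and do not claim to simplify them.

\subsection{Notation}

We write $1_n$ for the all-ones vector in $\R^n$, $I_n$ for the identity matrix and $\lVert x\rVert$ for the Euclidean norm. The diagonal matrix with diagonal $x$ is $\diag(x)$, and $\lambda_{\max}(A)$ is the largest eigenvalue of a symmetric matrix $A$.

\subsection{The Model}

The observations are
\[
Y_t=\tau_{u(t)}+\varepsilon_t,\qquad t=1,\ldots,N,
\]
where trial $t$ receives treatment $u(t)\in\{1,\ldots,v\}$, the vector $\tau\in\R^v$ contains the treatment effects, and the errors are independent with mean zero and a common finite variance. The contrasts of interest are $Q^T\tau$, where $Q$ is a $v\times s$ matrix with $Q^T1_v=0$. As in \citet{Rosa16}, every treatment occurs in some contrast, so $Q$ has no zero row.

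An approximate design is a vector $w\in\R^v$ of non-negative treatment proportions with $\sum_i w_i=1$. It is feasible, meaning that $Q^T\tau$ is estimable, exactly when all $w_i$ are positive. For a feasible design, put
\[
M(w)=\diag(w),\qquad V_Q(w)=Q^TM^{-1}(w)Q.
\]
The matrix $V_Q(w)$ is proportional to the variance matrix of the least squares estimator of $Q^T\tau$. Let $\Psi_{-\infty}(w)=\lambda_{\max}(V_Q(w))$, and let $\Psi_0(w)$ be the product of the positive eigenvalues of $V_Q(w)$. A design is $E$-optimal if it minimizes $\Psi_{-\infty}$ among the feasible designs, and $D$-optimal if it minimizes $\Psi_0$. These definitions apply whether or not the columns of $Q$ are linearly independent.

\section{Graph representation}

In a system of pairwise comparisons, each contrast has the form $\tau_i-\tau_j$, and no pair of treatments is compared twice. The corresponding directed graph $G$ has the vertices $1,\ldots,v$, and its edge set $E$ contains an edge $(i,j)$, directed from $i$ to $j$, for each contrast $\tau_i-\tau_j$. Write $i\sim j$ if $i$ and $j$ are joined in either direction. Then, for $y\in\R^v$,
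\begin{equation}\label{eInc}
(Q^Ty)_{(i,j)}=y_i-y_j,\qquad (QQ^Ty)_i=\sum_{j\sim i}(y_i-y_j).
\end{equation}
The degree $d_i\ge1$ counts the edges at the vertex $i$, so that $\sum_i d_i=2s$. A vertex is a source if all its edges leave it, and a sink if all its edges enter it.

By a \emph{two-colouring} of $G$ we mean a vector $z\in\{-1,1\}^v$ such that $z_j=-z_i$ whenever $i\sim j$. The system is \emph{bipartite} if $G$ has a two-colouring. We do not assume that $G$ is connected.

\begin{lemma}\label{lVar}
For any system of pairwise comparisons and any feasible design $w$,
\begin{equation}\label{eVar}
\Psi_{-\infty}(w)=\max\Big\{\sum_{(i,j)\in E}(y_i-y_j)^2 \;:\; y\in\R^v,\ \sum_{i=1}^v w_iy_i^2=1\Big\}.
\end{equation}
\end{lemma}

\begin{proof}
With $X=M^{-1/2}(w)Q$ we have $V_Q(w)=X^TX$, and therefore
\[
\Psi_{-\infty}(w)^{1/2}=\max_{\lVert x\rVert=1}\lVert Xx\rVert
=\max_{\lVert x\rVert=\lVert u\rVert=1}u^TXx
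=\max_{\lVert u\rVert=1}\lVert X^Tu\rVert .
\]
Substitute $u=M^{1/2}(w)y$. Then $\lVert u\rVert^2=\sum_i w_iy_i^2$ and $X^Tu=Q^Ty$.
\end{proof}

The design enters \eqref{eVar} only through the constraint, and a vector of signs satisfies this constraint for every design.

\section{Optimality}

\subsection{$E$-optimality}

The following is Theorem~3 of \citet{Rosa16}, with uniqueness added.

\begin{theorem}\label{tE}
Let $Q^T\tau$ be a bipartite system of $s$ pairwise comparisons, and let
\[
w_i^*=\frac{d_i}{\sum_j d_j}=\frac{d_i}{2s},\qquad i=1,\ldots,v.
\]
\begin{enumerate}
\item[(i)] The design $w^*$ is $E$-optimal, and $\Psi_{-\infty}(w^*)=2\sum_i d_i=4s$.
\item[(ii)] If every vertex is a source or a sink, then $1_s/\sqrt s$ is an eigenvector of $V_Q(w^*)$ for its largest eigenvalue.
\item[(iii)] No other design is $E$-optimal.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $z$ be any two-colouring. Every feasible design $w$ satisfies $\sum_i w_iz_i^2=\sum_i w_i=1$, so \eqref{eVar} gives
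\begin{equation}\label{eLower}
\Psi_{-\infty}(w)\ge\sum_{(i,j)\in E}(z_i-z_j)^2=4s.
\end{equation}
On the other hand, for every $y\in\R^v$,
\begin{equation}\label{eUpper}
\sum_{(i,j)\in E}(y_i-y_j)^2\le\sum_{(i,j)\in E}(2y_i^2+2y_j^2)
=2\sum_{i=1}^v d_iy_i^2=4s\sum_{i=1}^v w_i^*y_i^2,
\end{equation}
so \eqref{eVar} gives $\Psi_{-\infty}(w^*)\le4s$.

(ii) By \eqref{eInc}, $(QQ^Tz)_i=2d_iz_i$, that is,
\begin{equation}\label{eEig}
QQ^Tz=4s\,M(w^*)z.
\end{equation}
Multiplying by $Q^TM^{-1}(w^*)$ yields $V_Q(w^*)\,Q^Tz=4s\,Q^Tz$. If every vertex is a source or a sink, take $z_i=1$ at the sources and $z_i=-1$ at the sinks. Then $Q^Tz=2\cdot1_s$.

(iii) Let $\Psi_{-\infty}(w)=4s$. By \eqref{eVar}, the matrix $B=4s\,M(w)-QQ^T$ is non-negative definite. Since $z^TBz=4s-4s=0$, we have $Bz=0$. Comparison with \eqref{eEig} gives $M(w)z=M(w^*)z$, and hence $w=w^*$.
\end{proof}

Note that the proof of (ii) provides the unit eigenvector $Q^Tz/(2\sqrt s)$ for an arbitrary orientation of the edges.

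\begin{example}
The matrix $Q_1$ of \citet{Rosa16} describes the comparisons $\tau_2-\tau_1$, $\tau_3-\tau_2$, $\tau_4-\tau_3$, $\tau_5-\tau_3$, $\tau_6-\tau_5$ and $\tau_7-\tau_5$. Their graph is a tree with the two-colouring $z=(-1,1,-1,1,1,-1,-1)^T$. The only $E$-optimal design is $w^*=(1,2,3,1,3,1,1)^T/12$, and its value is $24$. The eigenvector given by $z$ is $(1,-1,1,1,-1,-1)^T/\sqrt6$, in agreement with that paper.
\end{example}

The proof also shows where bipartiteness is needed. Inequality \eqref{eUpper} holds for every graph. In \eqref{eLower}, an arbitrary vector of signs gives four times the number of edges whose ends have different signs. Let $m$ be the largest such number, i.e., the size of a maximum cut of $G$. Then every system of pairwise comparisons satisfies
\[
4m\le\inf_w\Psi_{-\infty}(w)\le\Psi_{-\infty}(w^*)\le4s,
\]
and the outer bounds coincide exactly when $G$ is bipartite.

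\subsection{$D$-optimality}

For $v-1$ linearly independent contrasts, the $D$-optimality of the uniform design is classical and follows by reparametrization. \citet[Theorem 2]{Rosa16} extended it to all systems of rank $v-1$ using a Cauchy--Binet formula for pseudo-determinants, a lemma on cofactors and averaging over all permutations of the treatments. We show that the reparametrization works in this generality as well.

We use the following standard fact \citep[Theorem 1.3.22]{HornJohnson}: if $A$ is $k\times n$ and $B$ is $n\times k$, then $AB$ and $BA$ have the same non-zero eigenvalues, counted with multiplicities. In particular, $\det(I_n+ab^T)=1+b^Ta$ for $a,b\in\R^n$.

\begin{theorem}\label{tD}
Let $Q^T\tau$ be any system of contrasts with $\mathrm{rank}(Q)=v-1$. Then $\Psi_0(w)=c/\prod_{i=1}^v w_i$ for all feasible $w$, where $c>0$ depends only on $Q$. Consequently, $1_v/v$ is the unique $D$-optimal design.
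\end{theorem}

\begin{proof}
Let $F$ consist of the first $v-1$ rows of $Q$, and let $K=(I_{v-1},-1_{v-1})^T$. The rows of $Q$ sum to zero, so $Q=KF$ and $F$ has rank $v-1$. Thus $V_Q(w)=F^THF$, where
\[
H=K^TM^{-1}(w)K=\diag(w_1^{-1},\ldots,w_{v-1}^{-1})+w_v^{-1}1_{v-1}1_{v-1}^T
\]
has the determinant
\[
\det H=\Big(\prod_{i<v}w_i^{-1}\Big)\Big(1+w_v^{-1}\sum_{i<v}w_i\Big)=\prod_{i=1}^v w_i^{-1}.
\]
The non-zero eigenvalues of $F^THF$ are the eigenvalues of the non-singular matrix $HFF^T$. This proves the formula with $c=\det(FF^T)$. By the inequality of arithmetic and geometric means, $\prod_i w_i$ is maximal exactly at $w=1_v/v$.
\end{proof}

\end{document}
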